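# A Short Convergence Proof for the Partial Augmented Lagrangian Method for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Huang, Yang and Teo for mathematical programs with complementarity constraints (MPCC). The theorem concerns a feasible limit point of points satisfying second-order necessary conditions of partial augmented Lagrangian problems. If the linear independence constraint qualification for MPCC and upper level strict complementarity hold at this limit point, then it is strongly stationary and satisfies a second-order necessary condition of MPCC. The proof differentiates the objective function along lines and hyperbolas, in local coordinates chosen so that the penalty term is constant on these curves. It needs only the chain rule and the inverse function theorem, and it involves no estimate of the multipliers of the subproblems.

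**Key words:** local coordinates, mathematical programs with complementarity constraints, partial augmented Lagrangian method, second-order conditions, strong stationarity

## 1. Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}
\min\limits_{z\in R^n} & f(z)\\
\text{s.t.} & G_i(z)\geqslant 0,\quad H_i(z)\geqslant 0,\quad G_i(z)H_i(z)=0,\quad i=1,\dots,p,\\
& g_j(z)\leqslant 0,\quad j\in J_1,\qquad g_j(z)=0,\quad j\in J_2.
\end{array}
$$

Here $J_1$ and $J_2$ are disjoint finite sets, and all functions are real-valued and of class $C^2$ on $R^n$. The basic theory of such programs is developed in [12, 13].

Many methods for MPCC solve a sequence of ordinary nonlinear programs. Limits of second-order stationary points of these programs have been analysed for smoothing [4], regularization [14], penalty methods [5, 10] and augmented Lagrangian methods [1, 6, 11]; see also [8]. Huang, Yang and Teo [6] treated the partial augmented Lagrangian method, which moves only the equations $G_iH_i=0$ into the objective function. They obtained strong stationarity and a second-order condition at the limit, assuming linear independence, upper level strict complementarity, and conditions that force the limit to be feasible. Their proof follows the usual scheme: it bounds a sequence of modified multipliers, constructs sequences of tangent directions, and estimates the terms of the Hessian of the Lagrangian.

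In this paper, we prove their Theorems 3.1 and 3.2 in full without these three steps. We test the optimality conditions of the subproblems only on curves along which every product $G_iH_i$ is constant. On such curves the penalty term drops out, and we obtain inequalities for the derivatives of one fixed $C^2$ function. Passing to the limit is then a matter of continuity.

Several ingredients come from earlier work. Taking active constraints as local coordinates is classical, and was used for MPCC in [3, 7]. The tangent to our hyperbola is, up to scaling, the test direction of [6] in the pair concerned, and directions of this kind go back to [4, 14]. Birgin and Martínez [2] use moves that preserve the penalized constraint values to design a different augmented Lagrangian algorithm. Conclusions without strict complementarity [1, 14], or without bounded multiplier estimates [11], are known for related methods. Our contribution is the proof. Its key point is to take the *product* $G_iH_i$ as a coordinate whenever exactly one factor vanishes at the limit, which makes all the required curves explicit.

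Let

$$
X=\{z: G_i(z)\geqslant0,\ H_i(z)\geqslant 0\ (1\leqslant i\leqslant p),\ g_j(z)\leqslant0\ (j\in J_1),\ g_j(z)=0\ (j\in J_2)\},
$$

and let $Z_0=\{z\in X: G_i(z)H_i(z)=0\text{ for all } i\}$ be the feasible set of MPCC. For $z\in Z_0$, put

$$
\begin{aligned}
I^1(z)&=\{i: G_i(z)=0<H_i(z)\}, & I^2(z)&=\{i: H_i(z)=0<G_i(z)\},\\
I^3(z)&=\{i: G_i(z)=H_i(z)=0\}, & J_1(z)&=\{j\in J_1: g_j(z)=0\}.
\end{aligned}
$$

By a *constraint* we mean one of the functions $G_i,H_i,g_j$. It is *active* at $z\in X$ if it vanishes there. Let $D(z)$ be the subspace orthogonal to the gradients at $z$ of all constraints active at $z$. For $\lambda=(v,w,\mu)$, put

$$
S_\lambda=\sum_{i=1}^p(v_iG_i+w_iH_i)+\sum_{j\in J_1\cup J_2}\mu_jg_j .
$$

We call $\lambda$ *admissible at $z$* if $\mu_j\geqslant0$ for $j\in J_1$ and every constraint that is inactive at $z$ has coefficient zero.

In this notation the standard concepts read as follows. In each definition, $\bar z\in Z_0$.

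**DEFINITION 1.1** [4]. The *linear independence constraint qualification* (LICQ) for MPCC holds at $\bar z$ if the constraints active at $\bar z$ have linearly independent gradients there.

**DEFINITION 1.2** [13, 14]. The point $\bar z$ is *weakly stationary* if some $\bar\lambda=(\bar v,\bar w,\bar\mu)$, admissible at $\bar z$, satisfies

$$
\nabla(f+S_{\bar\lambda})(\bar z)=0. \tag{1}
$$

It is *strongly stationary* if, in addition, $\bar v_i\leqslant0$ and $\bar w_i\leqslant 0$ for all $i\in I^3(\bar z)$. *Upper level strict complementarity* (ULSC) means that $\bar v_i\bar w_i\neq0$ for all $i\in I^3(\bar z)$.

Under LICQ, the multiplier vector $\bar\lambda$ is unique.

**DEFINITION 1.3** [6]. The *second-order condition of MPCC* holds at $\bar z$ if $\bar z$ is strongly stationary, with multiplier vector $\bar\lambda$, and

$$
d^T\nabla^2(f+S_{\bar\lambda})(\bar z)\,d\geqslant0,\quad\forall d\in D(\bar z). \tag{2}
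$$

**DEFINITION 1.4** [12]. The point $\bar z$ is *B-stationary* if $\nabla f(\bar z)^Td\geqslant0$ for every limit $d=\lim (z^k-\bar z)/t_k$ with $z^k\in Z_0$ and $t_k\downarrow0$.

Strong stationarity implies B-stationarity. Indeed, at points of $Z_0$ near $\bar z$ we have $G_i=0$ for $i\in I^1(\bar z)$ and $H_i=0$ for $i\in I^2(\bar z)$, so that $S_{\bar\lambda}\leqslant 0=S_{\bar\lambda}(\bar z)$ at these points. Hence $\nabla f(\bar z)^Td=-\nabla S_{\bar\lambda}(\bar z)^Td\geqslant0$.

## 2. The Partial Augmented Lagrangian Problem

For $y\in R^p$ and $r>0$, the subproblem $(P(y,r))$ of [6] is

$$
\min_{z\in X}\ L(z,y,r)=f(z)+\sum_{i=1}^p y_iG_i(z)H_i(z)+\frac r2\sum_{i=1}^p[G_i(z)H_i(z)]^2 .
$$

A point $z\in X$ satisfies the *first-order condition* of $(P(y,r))$ if there is a vector $\lambda=(v,w,\mu)$, admissible at $z$ and with $v\leqslant 0$ and $w\leqslant0$, such that

$$
\nabla\ell(z)=0,\qquad\text{where }\ \ell=L(\cdot,y,r)+S_\lambda. \tag{3}
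$$

It satisfies the *second-order condition* of $(P(y,r))$ if, for some such $\lambda$, also

$$
d^T\nabla^2\ell(z)\,d\geqslant0,\quad\forall d\in D(z). \tag{4}
$$

Written out, these are exactly conditions (5)–(7) of [6].

We shall use the following case of the chain rule. If $\varphi$ is a $C^2$ function, $\gamma$ is a $C^2$ curve and $\nabla\varphi(\gamma(0))=0$, then

$$
(\varphi\circ\gamma)'(0)=0,\qquad(\varphi\circ\gamma)''(0)=\gamma'(0)^T\nabla^2\varphi(\gamma(0))\,\gamma'(0). \tag{5}
$$

**PROPOSITION 2.1.** Let $z\in X$ satisfy the first-order condition of $(P(y,r))$. Let $\gamma$ be a $C^2$ curve, defined near $t=0$, such that $\gamma(0)=z$ and every product $G_iH_i$ is constant along $\gamma$.

(a) If $\gamma(t)\in X$ for small $t\geqslant0$, then $(f\circ\gamma)'(0)\geqslant0$.

(b) If every constraint active at $z$ vanishes along $\gamma$, then $(f\circ\gamma)'(0)=0$. If, moreover, $z$ satisfies the second-order condition of $(P(y,r))$, then $(f\circ\gamma)''(0)\geqslant0$.

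*Proof.* Along $\gamma$ we have $f=\ell-S_\lambda+\text{constant}$, and (5) applies to $\ell$. In case (a), $(S_\lambda\circ\gamma)'(0)\leqslant0$, because $S_\lambda\leqslant0$ on $X$ and $S_\lambda(z)=0$. In case (b), $S_\lambda\circ\gamma=0$ and $\gamma'(0)\in D(z)$. The assertions now follow from (5) and, for the second derivative, (4). □

## 3. Convergence Results

The two theorems below together contain Theorems 3.1 and 3.2 of [6]. The assumptions made there on $y^k$, $r_k$ and the values of $L$ serve only to make the limit point feasible, so we state that part separately.

**THEOREM 3.1.** For each $k$, let $y^k\in R^p$ and $r_k>0$, and let $z_k\in X$ satisfy the first-order condition of $(P(y^k,r_k))$. Let $\bar z$ be a limit point of $\{z_k\}$.

(i) If $\{y^k\}$ is bounded, $r_k\to+\infty$, and $L(z_k,y^k,r_k)\leqslant M$ for some $M$ and all $k$, then $\bar z\in Z_0$.

(ii) If $\bar z\in Z_0$ and LICQ for MPCC holds at $\bar z$, then $\bar z$ is weakly stationary.

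*Proof.* Pass to a subsequence with $z_k\to\bar z$.

(i) Since $X$ is closed, $\bar z\in X$. Dividing $L(z_k,y^k,r_k)\leqslant M$ by $r_k$ and letting $k\to\infty$ gives $\sum_i[G_i(\bar z)H_i(\bar z)]^2\leqslant0$.

(ii) To each constraint active at $\bar z$ we assign a coordinate function, denoted by $a_i$ for $G_i$, by $b_i$ for $H_i$, and by $c_j$ for $g_j$:

$$
\begin{aligned}
&a_i=G_iH_i/H_i(\bar z), && i\in I^1(\bar z),\\
&b_i=G_iH_i/G_i(\bar z), && i\in I^2(\bar z),\\
&a_i=G_i,\quad b_i=H_i, && i\in I^3(\bar z),\\
&c_j=g_j, && j\in J_1(\bar z)\cup J_2.
\end{aligned} \tag{6}
$$

Each of these functions vanishes at $\bar z$ and has the same gradient there as its constraint. By LICQ, we can append a possibly empty list $u$ of affine functions vanishing at $\bar z$ so that $\Phi=(a,b,c,u):R^n\to R^n$ has an invertible Jacobian at $\bar z$. By the inverse function theorem, $\Phi$ is a $C^2$ diffeomorphism from an open neighbourhood $U$ of $\bar z$ onto an open neighbourhood of $0$. Shrink $U$ so that the constraints inactive at $\bar z$ hold strictly on $U$. Then (6) shows the following on $U$.

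(A) Each constraint active at $\bar z$ equals its coordinate times a positive function. In particular, $X\cap U$ is described by $a\geqslant0$, $b\geqslant0$, $c_j\leqslant0$ for $j\in J_1(\bar z)$, and $c_j=0$ for $j\in J_2$.

(B) The product $G_iH_i$ is a constant multiple of $a_i$, $b_i$ or $a_ib_i$, according as $i$ lies in $I^1(\bar z)$, $I^2(\bar z)$ or $I^3(\bar z)$.

Put $F=f\circ\Phi^{-1}$, and denote its partial derivatives by subscripts. We may assume that all $z_k$ lie in $U$. Then $x^k=\Phi(z_k)\to0$.

We apply Proposition 2.1 to curves through $x^k$, carried back by $\Phi^{-1}$. By (B), each curve used below keeps all products $G_iH_i$ constant. By (A), part (b) of the proposition applies whenever those coordinates $a_i,b_i,c_j$ that vanish at $x^k$ remain zero.

Varying one component of $u$ alone gives $F_u(x^k)=0$, by Proposition 2.1(b). Decreasing one coordinate $c_j$ alone, where $j\in J_1(\bar z)$, gives $F_{c_j}(x^k)\leqslant0$, by Proposition 2.1(a). Both relations persist at $0$ by continuity. For the constraints active at $\bar z$, define

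$$
\bar v_i=-F_{a_i}(0),\qquad \bar w_i=-F_{b_i}(0),\qquad\bar\mu_j=-F_{c_j}(0), \tag{7}
$$

and set the other components of $\bar\lambda$ to zero. Then $\bar\lambda$ is admissible at $\bar z$. Since $F_u(0)=0$, the chain rule for $f=F\circ\Phi$ at $\bar z$ reads $\nabla f(\bar z)=-\nabla S_{\bar\lambda}(\bar z)$, which is (1). □

**THEOREM 3.2.** For each $k$, let $y^k\in R^p$ and $r_k>0$, and let $z_k\in X$ satisfy the second-order condition of $(P(y^k,r_k))$. Let $\bar z\in Z_0$ be a limit point of $\{z_k\}$ at which LICQ for MPCC holds, and let $\bar\lambda$ be the multiplier vector given by Theorem 3.1(ii). Then:

(i) inequality (2) holds;

(ii) for each $i\in I^3(\bar z)$, if one of $\bar v_i,\bar w_i$ is positive, then the other is zero.

Consequently, if ULSC also holds at $\bar z$, then $\bar z$ is strongly stationary, hence B-stationary, and satisfies the second-order condition of MPCC.

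*Proof.* We keep the subsequence and the notation of the preceding proof.

(i) Let $d\in D(\bar z)$ and $h=\Phi'(\bar z)d$. Only the $u$-components of $h$ can be nonzero. Proposition 2.1(b), applied to the line $x^k+th$, gives $h^T\nabla^2F(x^k)h\geqslant0$. Hence $h^T\nabla^2F(0)h\geqslant0$.

The curve $\gamma(t)=\Phi^{-1}(th)$ has $\gamma(0)=\bar z$ and $\gamma'(0)=d$, and $S_{\bar\lambda}$ vanishes along it by (A). Thus $(f+S_{\bar\lambda})(\gamma(t))=F(th)$, and (1) and (5) yield

$$
d^T\nabla^2(f+S_{\bar\lambda})(\bar z)\,d=h^T\nabla^2F(0)h\geqslant0 .
$$

(ii) Fix $i\in I^3(\bar z)$. From now on write $a,b$ for the two coordinates $a_i,b_i$, and let $\alpha_k,\beta_k\geqslant0$ be their values at $x^k$. By symmetry, it suffices to treat the case $\bar v_i>0$, that is, $F_a(0)<0$. Take $k$ so large that $F_a(x^k)<0$.

We have $\beta_k>0$. Otherwise, increasing $a$ alone would keep the point in $X$ and all products constant, and Proposition 2.1(a) would give $F_a(x^k)\geqslant0$.

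Now move $(a,b)$ along $(\alpha_ke^{t},\beta_ke^{-t})$, keeping the other coordinates fixed. The product $ab$ is constant and zero coordinates remain zero. Proposition 2.1(b) therefore gives

$$
\alpha_kF_a-\beta_kF_b=0, \tag{8}
$$

$$
\alpha_kF_a+\beta_kF_b+\alpha_k^2F_{aa}-2\alpha_k\beta_kF_{ab}+\beta_k^2F_{bb}\geqslant0, \tag{9}
$$

with all derivatives taken at $x^k$. By (8), the nonnegative ratio $\rho_k=\alpha_k/\beta_k$ equals $F_b(x^k)/F_a(x^k)$. So $\{\rho_k\}$ converges and $F_b(x^k)\leqslant0$. Dividing (9) by $\beta_k$ and using (8), we get

$$
0\ \geqslant\ 2F_b(x^k)\ \geqslant\ -\beta_k\left(\rho_k^2F_{aa}-2\rho_kF_{ab}+F_{bb}\right). \tag{10}
$$

The right-hand side tends to $0$, since $\beta_k\to0$ and $F$ is of class $C^2$. Hence $\bar w_i=-F_b(0)=0$, which proves (ii).

Finally, under ULSC neither $\bar v_i$ nor $\bar w_i$ is zero for $i\in I^3(\bar z)$, so by (ii) neither is positive. Thus $\bar z$ is strongly stationary, and (i) gives the second-order condition of MPCC. □

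*Remark 3.1.* Remark 3.1 of [6], which builds on [9], states that strong stationarity still follows if the right-hand side of (4) is lowered to $-\kappa\|d\|^2$, with $\kappa>0$ independent of $k$. The proof above covers this case. The last conclusion of Proposition 2.1(b) becomes $(f\circ\gamma)''(0)\geqslant-\kappa\|\gamma'(0)\|^2$. For the curve used in (8) and (9) we have $\|\gamma'(0)\|=O(\beta_k)$, because $\{\rho_k\}$ is bounded and the Jacobian of $\Phi^{-1}$ is bounded near $0$. The right-hand side of (10) thus changes by $O(\beta_k)$, and Theorem 3.2(ii) remains valid.

*Remark 3.2.* Proposition 2.1 uses only that $L-f$ is a $C^2$ function of the products $G_1H_1,\dots,G_pH_p$. Theorems 3.1(ii) and 3.2 therefore hold for any sequence of penalty terms of this form. An example is the penalty $r_k\sum_iG_iH_i$ studied in [5].

## 4. Comparison with Earlier Proofs

Since the method is unchanged, we refer to [6] for numerical results. We close by listing the parts of the earlier argument that are no longer needed.

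(i) *Convergence of multipliers.* In [6], modified multipliers are defined case by case and shown to be bounded by normalization and contradiction. Further arguments show that the unwanted components vanish, first in the normalized limit and then in the actual limit. The recent proof in [10], for a different penalty, has the same structure. Here the multipliers of the subproblems disappear in Proposition 2.1, and those of MPCC are given by formula (7).

(ii) *Construction of directions.* In [6], two sequences of directions are obtained from linear systems indexed by intersections of the active sets at $z_k$ and $\bar z$. One of them requires a lemma on the approximation of null spaces. Here the curves are written down explicitly, in one coordinate system that serves for all $k$.

(iii) *Estimates of the penalty term.* In [6], the Hessian of $L$ is expanded, and terms such as $r_kG_i(z_k)^2$, $i\in I^1(\bar z)$, are controlled using the convergence of the multipliers and the boundedness of $\{y^k\}$. These terms arise because holding $G_i$ fixed at a positive value need not hold $G_iH_i$ fixed, so they would remain if the active constraints themselves were taken as coordinates. The first two lines of (6) remove them, and no derivative of the penalty term is ever computed.

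We know of no earlier proof of the theorem of [6] that avoids these steps. The detailed comparison above is with [6] and [10]; the papers [1, 11] are cited for their results only.
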